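\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tri}{\mathrm{tri}}

\begin{document}
\title{Finite-memory Distributed Detection with Markov Sensors Under Neyman-Pearson Criterion: Scaling Law and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fusion center (FC) that tests a binary hypothesis with $m$ memory states and a time-invariant randomized rule, under a false alarm constraint at every stage. For temporally independent messages from $n$ binary sensors of fixed quality, the optimal steady-state miss exponent is known to be of order $mn$. We study temporally correlated messages. The sensors are conditionally independent two-state Markov chains with correlation times of order $\tau$, and their detection and false alarm probabilities are bounded away from $0$, $1$ and each other. With one bit of memory, the exponent is $\Theta(n)$ for every $\tau$. With $m\ge3$ states, it is $\Theta(mn\log(e\tau))$ whenever $\log\tau\le2^{(1-\varepsilon)n}$ for a fixed $\varepsilon>0$, and it saturates at $m2^{(1+o(1))n}$ once $\log\tau\ge2^n$. Thus, for sufficiently slow sensors, a third state turns an exponentially small miss probability into a doubly exponentially small one. We then consider arbitrary pairs of ergodic Markov chains on $N$ symbols with a common transition graph. For every fixed $m\ge3$, the optimal exponent is easy to approximate within a factor $8N$, but NP-hard to approximate within $N^{1-\varepsilon}$. Unless P${}={}$NP, the Hellman--Cover formula therefore has no efficiently computable counterpart for Markov observations.
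\end{abstract}

\begin{IEEEkeywords}
Distributed detection; Finite memory; Neyman-Pearson; Markov observations; Computational complexity
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} multi-stage distributed detection, sensors repeatedly report quantized messages to a fusion center (FC), which must keep an up-to-date decision about a fixed hypothesis. An inexpensive FC can retain only a few bits between stages. The basic question is how much these bits are worth.

Zeng, Ren and Wu~\cite{zeng} studied a one-bit FC under the Neyman-Pearson (N-P) criterion. They showed that stagewise N-P tests, as well as a simple time-invariant rule, drive the odds ratio of the global decision to the product of the odds ratios of the sensors. Their analysis needs messages that are independent over time. Physical sensors that are polled quickly do not behave in this way, and in the experiment of~\cite{zeng} the recorded decision sequences were randomly reordered before fusion to weaken dependence. The same paper leaves multi-bit memory as an open direction.

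In this paper, we treat temporal correlation and multi-bit memory together, and find that they interact strongly. Correlation leaves the order of the one-bit exponent unchanged. From three states on, it multiplies the exponent by the logarithm of the correlation time, up to a cap that is exponential in the number of sensors. The reason is that slowly varying messages form a large read-only memory, which a three-state FC can use as a stopwatch.

\subsection{Related literature}
Hellman and Cover~\cite{hc} solved time-invariant finite-memory testing for independent and identically distributed observations. Each additional state multiplies the best odds ratio by the ratio of the largest to the smallest likelihood ratio. Our upper bounds start from their flow-balance argument, and our rules use their device of leaving two decision states very rarely. Berg, Ordentlich and Shayevitz studied deterministic machines that wait for runs of observations~\cite{bos}, and surveyed the area in~\cite{survey}. Kam \emph{et al.}~\cite{kam} analyzed Bayesian fusion with a one-bit memory.

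Less is known under dependence. If the rule may vary with time, a few states make the error vanish~\cite{cover}, and Koplowitz~\cite{kop} extended this to a class of dependent processes. That model gives the FC a free clock, which ours does not. Bucklew and Ney~\cite{bn} test between Markov chains under a different memory constraint and optimize the decay rate in the sample size. The closest recent work is by Managoli and Prabhakaran~\cite{mp}. There an adversary chooses the law of each sample from a given set, depending on the past, and the exponent per state is the smallest Hellman--Cover exponent over pairs of laws. This is a worst-case guarantee and does not measure what a known dependence can contribute. We are not aware of earlier matching bounds in the number of sensors and the correlation time.

Our stopwatch is a variant of snake-in-the-box and circuit codes~\cite{kautz,klee}. Tsitsiklis and Athans~\cite{ta} proved that designing local decision rules is NP-hard for spatially dependent observations. In our hardness result the local rules are fixed and only the FC is designed, a problem that is easy for temporally independent messages with a given joint law. The reduction uses the graph-product argument of Chalermsook, Laekhanukit and Nanongkai~\cite{cln}.

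\subsection{Main results}
Let $E_m$ be the logarithm of the best steady-state odds ratio of a time-invariant $m$-state FC. Up to an additive constant depending on the false alarm level, it is minus the logarithm of the best miss probability. The contributions are as follows.
\begin{enumerate}
\item[$(i).$] For $n$ spatially independent binary Markov sensors of fixed quality with correlation times of order $\tau$ (Assumption~\ref{as:sensors}), we prove that $E_2=\Theta(n)$ uniformly in $\tau$ (Theorem~\ref{th:one}).
\item[$(ii).$] For the same sensors and all $m\ge3$, we prove that $E_m=\Theta(mn\log(e\tau))$ when $\log\tau\le2^{(1-\varepsilon)n}$, with constants depending only on $\varepsilon$ and the sensor quality. This range is essentially the largest possible, since $E_m=O(mn2^n)$ for every $\tau$ (Theorem~\ref{th:multi}).
\item[$(iii).$] For general ergodic Markov messages on $N$ symbols with a common transition graph (Assumption~\ref{as:markov}) and $m\ge3$, a simple formula gives $E_m$ within a factor $8N$, and achieving a factor $N^{1-\varepsilon}$ is NP-hard (Theorem~\ref{th:hard}).
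\end{enumerate}

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:pre} gives two general bounds. Sections~\ref{sec:one} and~\ref{sec:multi} treat one-bit and multi-bit memory. Section~\ref{sec:hard} addresses computational complexity, and Section~\ref{sec:con} concludes.

\section{Problem formulation}\label{sec:form}
\subsection{System Architecture}
The hypothesis $H_h$, $h\in\{0,1\}$, is fixed over time. At stage $k\ge1$ the FC receives a message $U^k$ from a set $\mathcal U$ of $N\ge2$ symbols. Logarithms are natural unless indicated.

\begin{assumption}\label{as:markov}
Under $H_h$, $(U^k)_{k\ge0}$ is a stationary Markov chain with an irreducible aperiodic transition matrix $P_h$ and stationary law $\pi_h$. The matrices $P_0$ and $P_1$ have their zeros in the same positions. We write $u\to v$ if $P_h(u,v)>0$.
\end{assumption}

The FC has a state $S^k$ with $m\ge2$ possible values, where $S^0$ is independent of the messages and its law does not depend on the hypothesis. It draws $S^k$ from $f(\cdot\mid S^{k-1},U^k)$ and declares $H_1$ with probability $g(S^k)$. The functions $f$ and $g$ do not depend on $k$, and all randomization is fresh at each stage. Past messages are available only through the state.

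Our main case is a network of binary sensors, with $U^k=(U_1^k,\dots,U_n^k)\in\{0,1\}^n$. Sensor $i$ has detection probability $p_i$ and false alarm probability $q_i$. Let $\pi_{1,i}$ and $\pi_{0,i}$ be the Bernoulli laws with these means.

\begin{assumption}\label{as:sensors}
Given $H_h$, the sensors are independent stationary Markov chains with transition probabilities
\[
P_{h,i}(u,v)=(1-\delta_{h,i})\mathbf 1\{u=v\}+\delta_{h,i}\pi_{h,i}(v).
\]
For some $\eta\in(0,1/3]$ and $\tau\ge1$, and all $h,i$,
\[
\eta\le q_i,\quad q_i+\eta\le p_i\le1-\eta,\quad \frac{\eta}{\tau}\le\delta_{h,i}\le\frac1\tau .
\]
\end{assumption}

Every binary Markov chain with nonnegative lag-one correlation has this form, the correlation being $1-\delta_{h,i}$. The assumption implies Assumption~\ref{as:markov}, and the model of~\cite{zeng} is the case $\delta_{h,i}=1$. A sensor flips its message in a given stage with conditional probability between $\eta^2/\tau$ and $1/\tau$, and keeps it with conditional probability at least $\eta$.

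\subsection{Problem of Interest}
Let $p_0^k$ and $q_0^k$ be the probabilities of declaring $H_1$ at stage $k$ under $H_1$ and $H_0$, respectively. For $\alpha\in(0,1)$, we consider the steady-state problem of~\cite[Sec.~V]{zeng}, over all rules described above:
\begin{equation}\label{eq:prob}
\begin{aligned}
\text{maximize}\quad&\liminf_{k\to\infty}p_0^k\\
\text{subject to}\quad&q_0^k\le\alpha\quad\text{for all }k\ge1.
\end{aligned}
\end{equation}
Denote the supremum by $p_m^*$, and define the \emph{miss exponent}
\[
E_m=\log\left(\frac{p_m^*}{1-p_m^*}\,\frac{1-\alpha}{\alpha}\right)\ge0 .
\]
The best miss probability is then $(1+\frac{\alpha}{1-\alpha}e^{E_m})^{-1}$. All our bounds on $E_m$ are uniform in $\alpha$.

\section{Preliminaries: Bounds for Markov Messages}\label{sec:pre}
For temporally independent sensors, the optimal steady-state log odds ratio is~\cite{hc}
\begin{equation}\label{eq:hc}
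(m-1)\sum_{i=1}^n\log R_i,\qquad R_i=\frac{p_i(1-q_i)}{q_i(1-p_i)} .
\end{equation}
For $m=2$, this is the value attained in~\cite{zeng}. We now give the two tools that replace~\eqref{eq:hc} under dependence.

Let $P_{\min}$ be the smallest positive entry of $P_0$ and $P_1$, and let
\[
\gamma=\max_{u\to v}\max\left\{\frac{P_1(u,v)}{P_0(u,v)},\frac{P_0(u,v)}{P_1(u,v)}\right\}.
\]
Call a list $(u_1,v_1),\dots,(u_l,v_l)$ \emph{triangular} if $u_j\to v_j$ for all $j$ and $u_i\not\to v_j$ whenever $i<j$. Let $\tri$ be the maximum length of such a list.

\begin{lemma}\label{le:upper}
Under Assumption~\ref{as:markov},
\[
E_m\le\min\left\{2mN\log\gamma,\ 4m\,\tri^2\log\frac{N}{P_{\min}}\right\}.
\]
\end{lemma}

The proof is in Appendix~\ref{ap:upper}.

For lower bounds, we use a procedure that occupies a single memory state. A \emph{trial} consists of a start symbol $z$ and, for each $u\in\mathcal U$, probabilities of accepting, rejecting and continuing. The probability of continuing must be less than one for some $u$. The trial is launched at a stage with message $z$. From the next stage on, it applies these probabilities to the current message until it accepts or rejects. Let $\phi_h$ be its acceptance probability under $H_h$.

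\begin{lemma}\label{le:trial}
Let Assumption~\ref{as:markov} hold and put $G=\lfloor(m-1)/2\rfloor$. For every trial with $\phi_0,\phi_1>0$ and every $z'\in\mathcal U$,
\begin{equation}\label{eq:trial}
E_m\ge\left|G\log\frac{\phi_1}{\phi_0}+\log\frac{\pi_1(z)\pi_0(z')}{\pi_0(z)\pi_1(z')}\right|.
\end{equation}
In particular, taking $z'=z$,
\begin{equation}\label{eq:trial2}
E_m\ge\frac m4\left|\log\frac{\phi_1}{\phi_0}\right|\qquad(m\ge3).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{ap:trial}. The rule has two rarely left decision states, and one of the two switches between them must be confirmed by $G$ successive trials.

As a first application under Assumption~\ref{as:sensors}, take $z=(1,\dots,1)$ and $z'=(0,\dots,0)$. Use the trial that stops with probability $\zeta$ at each stage and accepts if the message is then $z$. As $\zeta\to0$, $\phi_h\to\pi_h(z)$. Since $\log R_i\ge\log(p_i/q_i)\ge\eta$, we obtain, for all $m\ge2$,
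\begin{equation}\label{eq:base}
E_m\ge\sum_{i=1}^n\log R_i+G\sum_{i=1}^n\log\frac{p_i}{q_i}\ge\frac{\eta mn}{2}.
\end{equation}

\section{Fusion with One-bit Memory}\label{sec:one}
We first show that correlation cannot change the order of the one-bit exponent.

\begin{theorem}\label{th:one}
Under Assumption~\ref{as:sensors}, for all $n\ge1$ and $\tau\ge1$,
\[
\eta n\le\sum_{i=1}^n\log R_i\le E_2\le4n\log\frac e\eta .
\]
\end{theorem}

The lower bounds are~\eqref{eq:base} with $G=0$. The upper bound is proved in Appendix~\ref{ap:one} in two parts. We first remove the idle stages, which eliminates $\tau$. We then show that the odds between the two states are fixed by the rule itself up to a factor $e^{O(n)}$, whichever hypothesis holds.

\begin{remark}
For $m=2$, the rule behind~\eqref{eq:base} switches only on unanimous messages, as does the low-complexity rule of~\cite{zeng}. With sufficiently small switching probabilities, it approaches the odds ratio $\prod_iR_i$ for every $\tau$. By Theorem~\ref{th:one}, its exponent remains optimal up to a factor depending only on $\eta$.
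\end{remark}

\section{Fusion with Multi-bit Memory}\label{sec:multi}
One more state changes the picture. The following is our main result.

\begin{theorem}\label{th:multi}
Let Assumption~\ref{as:sensors} hold and fix $\varepsilon\in(0,1)$. There is $c=c(\eta,\varepsilon)>0$ such that, for all $m\ge3$, $n\ge1$ and $\tau\ge1$,
\begin{align}
E_m&\ge c\,mn\min\{\log(e\tau),2^{(1-\varepsilon)n}\},\label{eq:low}\\
E_m&\le C\,mn\min\{\log(e\tau),2^{n}\},\label{eq:up}
\end{align}
where $C=4\log(2/\eta^2)$.
\end{theorem}

\subsection{Algorithm Development and Analysis}
We divide the sensors into two groups. The \emph{witnesses} are required to remain unanimous. This is less likely under one hypothesis by a factor $e^{-\Omega(n)}$ per $\tau$ stages, so a long unanimous period is strong evidence. However, an FC with few states cannot count the stages of such a period.

The second group, the \emph{stopwatch}, does the counting. Its messages are required to stay in a long corridor of the hypercube and to travel from one end to the other. The position in the corridor is part of the current message, so the FC need not store it. The corridor must be traversable at a moderate cost in probability, and must have no cheap shortcuts.

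Fix an integer $r\ge3$ with $3/(r+1)\le\varepsilon/4$, and $\kappa\in(0,1/2)$ with $h_2(\kappa)\le\varepsilon/4$, where $h_2$ is the binary entropy in bits. Put $\ell=\lfloor n/(r+1)\rfloor$.

\begin{lemma}\label{le:code}
For $n$ sufficiently large in terms of $r$ and $\varepsilon$, and every integer $1\le T\le2^{(1-\varepsilon)n}$, there are points $z_0,\dots,z_T$ and subcubes $B_1,\dots,B_T$ of $\{0,1\}^{r\ell}$ such that
\begin{enumerate}
\item[$(1)$.] $z_{t-1},z_t\in B_t$ for $1\le t\le T$;
\item[$(2)$.] if $|s-t|\ge r$, every point of $B_s$ is at Hamming distance more than $\kappa n$ from every point of $B_t$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{ap:code}.

Start $r\ell$ sensors from $z_0$, and stop at the first stage $k\ge1$ at which their joint message equals $z_T$ or lies outside $B=\bigcup_tB_t$. In the first case we say that the stopwatch \emph{finishes}. Let $\rho_h(k)$ be the probability under $H_h$ that it finishes at stage $k$, and put
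\[
Z_h(w)=\sum_{k\ge1}\rho_h(k)w^k .
\]
Define the constants
\[
K=\log\frac{16}{\eta^2},\qquad \xi=\frac{\kappa}{4er}\,e^{-4r(K+1)/\kappa}.
\]

\begin{lemma}\label{le:watch}
In the setting of Lemma~\ref{le:code}, let Assumption~\ref{as:sensors} hold, $\kappa n\ge2$, and $4r\le T\le\kappa\log\tau/(2K+6)$. Under either hypothesis,
\begin{align}
Z_h(w)&\ge e^{-KnT}\quad\text{if }w\ge(1-1/\tau)^\ell,\label{eq:pass}\\
\sum_{k\le\xi T\tau}\rho_h(k)&\le2e^{-(K+1)nT}.\label{eq:fast}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{ap:watch}. The lemma says that finishing in much less than $T\tau$ stages is far less likely than finishing at all. The logarithm in Theorem~\ref{th:multi} arises here: traversing the corridor has probability $e^{-O(nT)}$, while a shortcut has probability $\tau^{-\Omega(n)}$.

\begin{proof}[Proof of Theorem~\ref{th:multi}]
\emph{Upper bound.} All transitions are possible, so $\tri=1$. Moreover $N=2^n$, $P_{\min}\ge(\eta^2/\tau)^n$ and $\gamma\le\eta^{-2n}$. Lemma~\ref{le:upper} gives
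\[
E_m\le4mn\min\{2^n\log(1/\eta),\ \log(2\tau/\eta^2)\},
\]
which implies~\eqref{eq:up}.

\emph{Lower bound.} Put
\[
T=\left\lfloor\min\left\{\frac{\kappa\log\tau}{2K+6},\ 2^{(1-\varepsilon)n}\right\}\right\rfloor .
\]
If $T<4r$, or if $n$ is below a threshold depending on $\eta$ and $\varepsilon$, the minimum in~\eqref{eq:low} is bounded by a constant depending on $\eta$ and $\varepsilon$. Then~\eqref{eq:base} suffices. We may therefore assume that $n$ is large and Lemmas~\ref{le:code} and~\ref{le:watch} apply.

We first select the witnesses. For sensor $i$, write $a_h=P_{h,i}(0,1)$ and $b_h=P_{h,i}(1,0)$. Since $(1-q_i)a_0=q_ib_0$,
\[
(1-q_i)(a_1-a_0)+q_i(b_0-b_1)=\delta_{1,i}(p_i-q_i)\ge\frac{\eta^2}{\tau}.
\]
Hence $b_0-b_1\ge\eta^2/\tau$ or $a_1-a_0\ge\eta^2/\tau$, and one of these holds for at least half of the sensors. Suppose it is the first. In the other case, interchange the two hypotheses and the two message values of the witnesses in what follows. This is allowed because Lemma~\ref{le:watch} and~\eqref{eq:trial2} are symmetric in the hypotheses.

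Choose $\ell$ such sensors as witnesses and $r\ell$ others as the stopwatch, and ignore the rest. Let $w_h$ be the probability under $H_h$ that witnesses who all report $1$ do so again at the next stage. Then
\begin{equation}\label{eq:wit}
w_1\ge(1-1/\tau)^\ell,\qquad w_0/w_1\le e^{-\eta^2\ell/\tau}.
\end{equation}

We compare two trials. Both start with the stopwatch at $z_0$ and all witnesses at $1$.
\begin{itemize}
\item At each stage, the first trial rejects if some witness reports $0$.
\item At each stage, the second trial ignores the witnesses and rejects with probability $1-w_1$.
\end{itemize}
If it has not rejected in this way, either trial rejects when the stopwatch message is outside $B$, accepts when it is $z_T$, and continues otherwise.

By independence of the sensors, their acceptance probabilities under $H_h$ are $Z_h(w_h)$ and $Z_h(w_1)$, respectively. These agree under $H_1$. Thus the two values of $\log(\phi_1/\phi_0)$ differ by $\log(Z_0(w_1)/Z_0(w_0))$.

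Split the sum $Z_0(w_0)$ at $k=\xi T\tau$. By~\eqref{eq:fast},~\eqref{eq:wit} and~\eqref{eq:pass},
\begin{align*}
Z_0(w_0)&\le2e^{-(K+1)nT}+(w_0/w_1)^{\xi T\tau}Z_0(w_1)\\
&\le\left(2e^{-nT}+e^{-\eta^2\xi\ell T}\right)Z_0(w_1)\\
&\le3e^{-\eta^2\xi\ell T}Z_0(w_1).
\end{align*}
Consequently, one of the two trials satisfies
\[
\left|\log\frac{\phi_1}{\phi_0}\right|\ge\frac{\eta^2\xi\ell T-\log3}{2}\ge\frac{\eta^2\xi\ell T}{4}
\]
for large $n$. By~\eqref{eq:trial2}, $E_m\ge\eta^2\xi m\ell T/16$. Finally, $\ell\ge n/(2r+2)$, and $T$ is at least a constant multiple of the minimum in~\eqref{eq:low}. This proves~\eqref{eq:low}.
\end{proof}

\subsection{Comparison with Temporally Independent Messages}
Since $\varepsilon$ is arbitrary, Theorems~\ref{th:one} and~\ref{th:multi} give the following.

\begin{corollary}\label{co:sat}
Let Assumption~\ref{as:sensors} hold with $\eta$ fixed and $\log\tau\ge2^n$. As $n\to\infty$, $E_m=m2^{(1+o(1))n}$ uniformly in $m\ge3$. For fixed $\alpha$, the best miss probability is $\exp(-\Theta(n))$ with two states and $\exp(-2^{(1+o(1))n})$ with three.
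\end{corollary}

\begin{remark}
Formula~\eqref{eq:hc} is additive over sensors. Under correlation, additivity fails by an unbounded factor. By~\eqref{eq:up} with $n=1$, each sensor alone gives an exponent of at most $2Cm$ for every $\tau$. For $m\ge3$ and $\log\tau\le2^{(1-\varepsilon)n}$, the network exceeds the sum of these individual exponents by a factor of order $\log(e\tau)$.
\end{remark}

\begin{remark}
The gain does not require the correlation to reveal the hypothesis. Start with independent messages, drop each one with probability $1-1/\tau$, and let the link repeat its last delivered value. This gives $\delta_{0,i}=\delta_{1,i}=1/\tau$ and can only hurt an FC with unlimited memory. Yet in the same range of $\tau$, matching three states on the degraded links takes $\Theta(\log(e\tau))$ states on the perfect links. The held values act as storage, although the FC never writes to them.
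\end{remark}

\begin{remark}
The rule is computationally light. Testing membership in $B$ takes at most $T$ comparisons with subcubes, so each stage needs $O(n\log(e\tau))$ operations and a fixed read-only table.
\end{remark}

\section{Computational Complexity for General Markov Messages}\label{sec:hard}
For temporally independent messages with any joint law across sensors, the Hellman--Cover exponent is found by one pass over the alphabet~\cite{hc}. We now ask whether a comparable formula exists under Assumption~\ref{as:markov}. The input is the pair of rational $N\times N$ matrices $P_0,P_1$, so the sensors may be spatially dependent and some transitions may be impossible.

\begin{theorem}\label{th:hard}
Consider pairs $P_0,P_1$ satisfying Assumption~\ref{as:markov}.
\begin{enumerate}
\item[$(1)$.] For all $m\ge3$, $\frac m4\log\gamma\le E_m\le2mN\log\gamma$.
\item[$(2)$.] For every fixed $m\ge3$, $\alpha\in(0,1)$ and $\varepsilon\in(0,1)$, it is NP-hard to compute a number between $E_m/N^{1-\varepsilon}$ and $E_m$, even when $\gamma=2$. The same holds for the exponent per state, $\limsup_{m\to\infty}E_m/m$.
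\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:hard}. We encode a graph in the allowed transitions. A large independent set yields a long corridor without shortcuts, and hence a good trial. If all independent sets are small, then $\tri$ is small, and Lemma~\ref{le:upper} bounds the performance of every rule.

\section{Conclusion and discussion}\label{sec:con}
For spatially independent Markov sensors of fixed quality, we determined the order of the steady-state miss exponent of a time-invariant FC. One bit gives $\Theta(n)$ at every correlation time. Three or more states give $\Theta(mn\log(e\tau))$ for $\log\tau\le2^{(1-\varepsilon)n}$, and $m2^{(1+o(1))n}$ for $\log\tau\ge2^n$. For general Markov messages and $m\ge3$, the exponent is NP-hard to approximate within $N^{1-\varepsilon}$.

These results have limits. The constant $c$ in Theorem~\ref{th:multi} is very small, so the theorem is a scaling law and does not predict a gain for a particular small network. The sharp constant is open, as is the factor $2^{o(n)}$ in Corollary~\ref{co:sat}. Our rules meet the false alarm constraint from the first stage, but they switch rarely, and we give no bound on their convergence time. Finally, Theorem~\ref{th:hard} does not cover $m=2$ or spatially independent sensors.

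\appendices
\section{Proof of Lemma~\ref{le:upper}}\label{ap:upper}
\emph{Part I: reduction to positive rules.} Call $f$ positive if all its transition probabilities are positive. The chains $(S^{k-1},U^k)$ and $(S^k,U^k)$ are then irreducible. Let $\mu_h$ and $\nu_h$ be their stationary laws, and let $\sigma_h$ be their common marginal on the memory. Define
\[
\Lambda_m=\sup_{f\text{ positive}}\ \max_{s,s'}\ \log\frac{\sigma_1(s)\sigma_0(s')}{\sigma_0(s)\sigma_1(s')} .
\]
We claim that
\begin{equation}\label{eq:red}
E_m\le\Lambda_m .
\end{equation}
We may suppose $\Lambda_m<\infty$. For positive $f$ and any $g$, the stationary detection and false alarm probabilities satisfy
\begin{equation}\label{eq:odds}
p(1-q)\le e^{\Lambda_m}q(1-p),
\end{equation}
as follows by expanding both products as sums over $s,s'$. A unique stationary law depends continuously on the transition matrix. Hence~\eqref{eq:odds} also holds for every $f$ for which $(S^k,U^k)$ has a unique stationary law under each hypothesis.

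Take any feasible rule for~\eqref{eq:prob}. Modify it so that before each update, with probability $\zeta$, the state is replaced by a fresh sample of $S^0$. Conditioning on the last replacement shows that the modified rule has a unique stationary law, with
\[
p=\sum_{k\ge1}\zeta(1-\zeta)^{k-1}p_0^k,\qquad q=\sum_{k\ge1}\zeta(1-\zeta)^{k-1}q_0^k\le\alpha .
\]
By~\eqref{eq:odds}, $p(1-\alpha)\le e^{\Lambda_m}\alpha(1-p)$. As $\zeta\to0$, the lower limit of $p$ is at least $\liminf_kp_0^k$. This proves~\eqref{eq:red}.

\emph{Part II: gaps.} Fix a positive $f$ and put $\lambda(s,v)=\log(\mu_1(s,v)/\mu_0(s,v))$. Each $\sigma_1(s)/\sigma_0(s)$ is a weighted average of values of $e^\lambda$, so it suffices to bound $\max\lambda-\min\lambda$.

The chain $(S^{k-1},U^k)$ moves from $(s,u)$ to $(s',v)$ with probability $f(s'\mid s,u)P_h(u,v)$. These probabilities differ between the hypotheses by a factor of at most $\gamma$. Let $a<b$ be consecutive values of $\lambda$. Let $J_h>0$ be the stationary flow out of the set $\{\lambda\le a\}$, which equals the flow into it. The outflow gives $J_1\le\gamma e^aJ_0$, and the inflow gives $J_1\ge\gamma^{-1}e^bJ_0$. Hence
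\begin{equation}\label{eq:gap}
b-a\le2\log\gamma .
\end{equation}
Since $\lambda$ has at most $mN$ values, the first bound follows.

\emph{Part III: clusters.} Let $M_h(s,v)=\max_{u:\,u\to v}\nu_h(s,u)$. From $\mu_h(s,v)=\sum_u\nu_h(s,u)P_h(u,v)$ we get $P_{\min}M_h\le\mu_h\le NM_h$. Therefore
\[
\left|\lambda-\log(M_1/M_0)\right|\le\log(N/P_{\min}).
\]
Fix $s$ and $h$, and list the distinct values of $M_h(s,\cdot)$ as $M_h(s,v_1)>M_h(s,v_2)>\cdots$. Let $u_j\to v_j$ attain the $j$-th maximum. If $u_i\to v_j$ with $i<j$, then $M_h(s,v_j)\ge M_h(s,v_i)$, a contradiction. The list $(u_j,v_j)$ is thus triangular, and $M_h(s,\cdot)$ has at most $\tri$ values.

It follows that the values of $\lambda$ lie in at most $m\,\tri^2$ intervals of length $2\log(N/P_{\min})$. Together with~\eqref{eq:gap}, this gives
\[
\max\lambda-\min\lambda\le m\,\tri^2\left(2\log\frac N{P_{\min}}+2\log\gamma\right).
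\]
The second bound follows because $\gamma\le1/P_{\min}$. \hfill$\square$

\section{Proof of Lemma~\ref{le:trial}}\label{ap:trial}
\emph{Part I: the rule.} Use two decision states $\mathsf a,\mathsf b$, trial states $\mathsf t_1,\dots,\mathsf t_G$, and waiting states $\mathsf w_2,\dots,\mathsf w_G$. There are $\max\{2,2G+1\}\le m$ states in all. Let $\theta,\theta'\in(0,1]$, and let $\zeta>0$ be small.
\begin{itemize}
\item In $\mathsf a$, on message $z$, move with probability $\zeta\theta$ to $\mathsf t_1$ (to $\mathsf b$ if $G=0$).
\item In $\mathsf t_j$, run the trial. On rejection, move to $\mathsf a$. On acceptance, move to $\mathsf w_{j+1}$ (to $\mathsf b$ if $j=G$).
\item In $\mathsf w_j$, on message $z$, move to $\mathsf t_j$.
\item In $\mathsf b$, on message $z'$, move with probability $\zeta\theta'$ to $\mathsf a$.
\end{itemize}
In all other cases the state is unchanged. The rule starts in $\mathsf a$ or $\mathsf b$, as specified below.

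\emph{Part II: an estimate uniform in time.} We use a standard two-time-scale argument; see, e.g.,~\cite{yz}. Fix $h$. The transition matrix of $(S^k,U^k)$ has the form $Q+\zeta Q'$. The only closed classes of $Q$ are $\{\mathsf a\}\times\mathcal U$ and $\{\mathsf b\}\times\mathcal U$, and both are aperiodic. Hence $Q^j$ converges geometrically to a matrix $\Pi$.

Let $\nu^{(k)}$ be the law of $(S^k,U^k)$. Since $\nu^{(0)}Q=\nu^{(0)}$,
\[
\nu^{(k)}(I-\Pi)=\zeta\sum_{j<k}\nu^{(j)}Q'(Q^{k-1-j}-\Pi)=O(\zeta).
\]
Here and below, the constants do not depend on $k$ or $\zeta$.

Let $\psi(s,u)$ be the probability under $Q$ of absorption in $\mathsf b$ from $(s,u)$, and put $y_k=\nu^{(k)}\psi$. Then $\nu^{(k)}\Pi$ equals $(1-y_k)\pi_h$ on $\mathsf a$ and $y_k\pi_h$ on $\mathsf b$. By the Markov property, $G$ successive trials all accept with probability $\phi_h^G$. Using $Q\psi=\psi$, we obtain
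\[
y_{k+1}-y_k=\zeta\nu^{(k)}Q'\psi=\zeta\big(d_h(1-y_k)-d_h'y_k\big)+O(\zeta^2),
\]
where $d_h=\theta\pi_h(z)\phi_h^G$ and $d_h'=\theta'\pi_h(z')$. With $y_h^*=d_h/(d_h+d_h')$, it follows that
\[
y_k=y_h^*+(y_0-y_h^*)\big(1-\zeta(d_h+d_h')\big)^k+O(\zeta).
\]
The states $\mathsf b$ and $\mathsf a$ have probabilities $y_k+O(\zeta)$ and $1-y_k+O(\zeta)$.

\emph{Part III: the constraint.} The expression inside the absolute value in~\eqref{eq:trial} equals $\Delta=\log(d_1d_0'/(d_1'd_0))$. If $\Delta\ge0$, start in $\mathsf a$ and declare $H_1$ only in $\mathsf b$. Otherwise, start in $\mathsf b$ and declare $H_1$ only in $\mathsf a$.

Given $\alpha'\in(0,\alpha)$, choose $\theta/\theta'$ so that $y_0^*=\alpha'$ in the first case and $1-y_0^*=\alpha'$ in the second. Then $q_0^k\le\alpha'+O(\zeta)$ for all $k$, so the rule is feasible for small $\zeta$. Also $\liminf_kp_0^k\ge p'-O(\zeta)$, where
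\[
\frac{p'}{1-p'}=e^{|\Delta|}\frac{\alpha'}{1-\alpha'} .
\]
Letting $\zeta\to0$ and then $\alpha'\to\alpha$ proves~\eqref{eq:trial}. For~\eqref{eq:trial2}, note that $G\ge m/4$ when $m\ge3$. \hfill$\square$

\section{Proof of Theorem~\ref{th:one}}\label{ap:one}
By~\eqref{eq:red}, it suffices to consider a positive $f$ on the states $\{0,1\}$.

\emph{Part I: removing idle stages.} Generate the messages as follows. At each stage, each sensor is \emph{activated} independently with probability $1/\tau$. A sensor that is not activated keeps its message. An activated sensor redraws its message from $\pi_{h,i}$ with probability $\tau\delta_{h,i}\in[\eta,1]$, and otherwise keeps it. It therefore takes either value with probability at least $\eta^2$.

Let $\omega=1-(1-1/\tau)^n$, which does not depend on $h$. Then $P_h=(1-\omega)I+\omega\tilde P_h$, where $\tilde P_h$ is the transition matrix given that some sensor is activated.

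In each of $n$ steps of $\tilde P_h$, mark one of the activated sensors uniformly at random. By symmetry, the marks are independent and uniform on $\{1,\dots,n\}$. Thus every sensor is activated with probability at least $n!/n^n\ge e^{-n}$. Considering the last activation of each sensor, we get
\begin{equation}\label{eq:mix}
\tilde P_h^n(u,v)\ge\beta:=(\eta^2/e)^n\quad\text{for all }u,v.
\end{equation}

Let $F_v$ be the $2\times2$ matrix $f(s'\mid s,v)$, and regard $\nu_h(\cdot,v)$ as a row vector. Stationarity reads
\[
\nu_h(\cdot,v)=\Big[(1-\omega)\nu_h(\cdot,v)+\omega\sum_u\nu_h(\cdot,u)\tilde P_h(u,v)\Big]F_v .
\]
Solving for $\nu_h(\cdot,v)$ gives
\[
\nu_h(\cdot,v)=\sum_u\nu_h(\cdot,u)\tilde P_h(u,v)\tilde F_v,
\]
where $\tilde F_v=\sum_{j\ge1}\omega(1-\omega)^{j-1}F_v^j$ is positive, stochastic and independent of $h$. Hence $\nu_h$ is also stationary for the rule $\tilde F$ driven by $\tilde P_h$. We work with this system from now on.

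\emph{Part II: flows.} Let $A_s=\max_v\tilde F_v(s,1-s)$, attained at $v_s$. Let $J_h$ be the stationary probability of a switch from $0$ to $1$ in one step, which equals that of a switch from $1$ to $0$. Clearly $J_h\le\sigma_h(s)A_s$.

Given that the present state is $s$, the message $n$ steps later is $v_s$ with probability at least $\beta$, by~\eqref{eq:mix}. Given such a message sequence, the FC leaves $s$ at least once in these steps with probability at least $A_s$. Thus $nJ_h\ge\sigma_h(s)\beta A_s$. Combining the two bounds for $s=0,1$ yields
\[
\frac\beta n\,\frac{A_0}{A_1}\le\frac{\sigma_h(1)}{\sigma_h(0)}\le\frac n\beta\,\frac{A_0}{A_1}.
\]
The ratio $A_0/A_1$ does not depend on $h$. Therefore $\Lambda_2\le2\log(n/\beta)\le4n\log(e/\eta)$. \hfill$\square$

\section{Proof of Lemma~\ref{le:code}}\label{ap:code}
We use the Lov\'asz local lemma in the following form~\cite{as}. Suppose that finitely many events, each of probability at most $p$, are determined by independent variables, and that each event shares variables with at most $d$ events, itself included. If $epd\le1$, then with positive probability none of them occurs.

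Divide the coordinates into $r$ registers of $\ell$ bits, indexed modulo $r$. Draw independent uniform words $c_{1-r},\dots,c_T\in\{0,1\}^\ell$. Let $z_t$ hold $c_j$ in register $j\bmod r$ for $t-r<j\le t$. Let $B_t$ consist of the vectors that agree with $z_t$ outside register $t\bmod r$. Then $(1)$ holds.

For $s+r\le t$, choose $r-2$ registers other than $s\bmod r$ and $t\bmod r$. They are constant on $B_s$ and on $B_t$. Call $(s,t)$ \emph{bad} if $z_s$ and $z_t$ differ in at most $\kappa n$ coordinates of these registers. The words involved have distinct indices, and $(r-2)\ell\ge(1-\varepsilon/4)n-r$. So the pair is bad with probability at most
\[
2^{-(r-2)\ell}\sum_{j\le\kappa n}\binom nj\le2^{-(r-2)\ell+nh_2(\kappa)}\le2^{r-(1-\varepsilon/2)n}.
\]
Each bad event involves fewer than $2r$ words, and each word is involved in at most $rT$ bad events. We can take $d=2r^2T$, and then $epd\le2er^22^{r-\varepsilon n/2}\le1$ for large $n$. A choice of words with no bad pair satisfies $(2)$. \hfill$\square$

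\section{Proof of Lemma~\ref{le:watch}}\label{ap:watch}
\emph{Part I: proof of~\eqref{eq:pass}.} The assumptions imply $\tau\ge2$. With $L=\lceil\tau\rceil\le2\tau$, we have $(1-1/\tau)^L\ge1/16$. In a block of $L$ stages, a sensor therefore never flips with probability at least $1/16$. It flips exactly once with probability at least $L(\eta^2/\tau)/16\ge\eta^2/16$. Both bounds hold for either starting value.

Require, for $t=1,\dots,T$, that in the $t$-th block the sensors in which $z_{t-1}$ and $z_t$ differ flip exactly once, and the other stopwatch sensors do not flip. This has probability at least $(\eta^2/16)^{r\ell T}$. On this event the message stays in the subcube $B_t$ during block $t$, so the stopwatch finishes by stage $TL$. For $k\le TL$, we have $w^k\ge16^{-\ell T}$. Since $(r+1)\ell\le n$,~\eqref{eq:pass} follows.

\emph{Part II: proof of~\eqref{eq:fast}.} Put $D=\xi T\tau$, and note that $D\le2^n\tau$. The probability that more than $\kappa n$ stopwatch sensors flip together in one of the first $\lfloor D\rfloor$ stages is at most
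\begin{equation}\label{eq:jump}
D\,2^n\tau^{-\kappa n}\le4^n\tau^{-\kappa n/2}\le e^{-(K+1)nT}.
\end{equation}
We used $\kappa n\ge2$ and $\kappa\log\tau\ge(2K+6)T$.

Suppose that this does not happen and that the stopwatch finishes at a stage $k\le D$. For $0\le j\le k$, choose $t_j$ such that the message at stage $j$ lies in $B_{t_j}$, with $t_0=1$ and $t_k=T$. By Lemma~\ref{le:code}, $|t_{j+1}-t_j|<r$.

For $0\le i\le\lfloor(T-1)/(2r)\rfloor$, the first $t_j$ that is at least $1+2ri$ is therefore less than $1+2ri+r$. These indices are reached in order, and successive ones differ by more than $r$. Applying Lemma~\ref{le:code} again, the total number of flips is at least
\[
\kappa n\left\lfloor\frac{T-1}{2r}\right\rfloor\ge x:=\frac{\kappa nT}{4r},
\]
because $T\ge4r$.

In the representation of Appendix~\ref{ap:one}, every flip needs an activation. The number of activations in $\lfloor D\rfloor$ stages is binomial with mean at most $\xi nT<x$. By the Chernoff bound and the choice of $\xi$, it reaches $x$ with probability at most
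\[
(e\xi nT/x)^x=e^{-(K+1)nT}.
\]
Adding~\eqref{eq:jump} proves~\eqref{eq:fast}. \hfill$\square$

\section{Proof of Theorem~\ref{th:hard}}\label{ap:hard}
For $(1)$, choose $u\to v$ attaining $\gamma$. Apply~\eqref{eq:trial2} to the trial that starts at $u$, accepts if the next message is $v$, and rejects otherwise. The upper bound is in Lemma~\ref{le:upper}.

For $(2)$, we use the following theorem~\cite{hastad,zuck}. For every fixed $d\ge3$, it is NP-hard to distinguish graphs on a vertex set $V$ with independence number $a\ge|V|^{1-1/d}$ from those with $a\le|V|^{1/d}$. Fix an integer $d$ with $(d+1)\varepsilon>6$. We may assume that $|V|$ is large.

\emph{Part I: the source.} For $x,y\in V^d$, write $x\sim y$ if $x=y$, or if the $c$-th coordinates of $x$ and $y$ are adjacent in the graph for some $c$. The alphabet consists of a symbol $*$ and all ordered pairs $(x,x')$ of points of $V^d$ that differ in exactly one coordinate. Thus $N\le d|V|^{d+1}$.

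From any symbol, the next symbol is $*$ with probability $2/3$ under $H_0$ and $1/3$ under $H_1$. Otherwise it is a pair, chosen in the same way under both hypotheses:
\begin{itemize}
\item from $*$, uniformly among all pairs;
\item from $(x,x')$, uniformly among the pairs $(y,y')$ with $x'\sim y$.
\end{itemize}
These matrices can be written down in polynomial time and satisfy Assumption~\ref{as:markov}. They have $\gamma=2$ and $P_{\min}\ge1/(3N)$.

\emph{Part II: large independent sets.} Suppose $a\ge|V|^{1-1/d}$, and let $I$ be an independent set of size $a$. List $I^d$ in reflected Gray code order as $x_1,\dots,x_M$, where $M=a^d$, so that successive points differ in exactly one coordinate. Put $e_j=(x_j,x_{j+1})$ for $j<M$. Distinct points of $I^d$ are not related by $\sim$. Hence $e_i\to e_j$ if and only if $j=i+1$.

Consider the trial that starts at $e_1$, continues on $e_2,\dots,e_{M-2}$, accepts on $e_{M-1}$, and rejects on everything else. It has exactly one accepting path. This path has $M-2$ transitions, each with likelihood ratio $2$. By~\eqref{eq:trial2},
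\begin{equation}\label{eq:yes}
\frac{E_m}m\ge\frac{(M-2)\log2}{4}\ge|V|^{d-2}.
\end{equation}

\emph{Part III: small independent sets.} Following the argument of~\cite{cln}, we show that
\begin{equation}\label{eq:tri}
\tri\le a^d+d|V|+2 .
\end{equation}
In a triangular list, the $u_j$ are distinct and so are the $v_j$. At most two entries therefore involve $*$, and we discard them. For the others, let $x_j$ be the second component of $u_j$ and $y_j$ the first component of $v_j$. Then $x_j\sim y_j$, and $x_i\not\sim y_j$ for $i<j$.

The points $x_j$ with $x_j=y_j$ are distinct and pairwise unrelated. Their projection on each coordinate is an independent set, so there are at most $a^d$ of them.

If $x_j\ne y_j$, choose a coordinate $c$ in which $x_j$ and $y_j$ are adjacent. Label $j$ by $c$ together with the $c$-th coordinate of $x_j$. If $i<j$ had the same label, then $x_i\sim y_j$, which is impossible. There are $d|V|$ labels, and~\eqref{eq:tri} follows.

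When $a\le|V|^{1/d}$, we thus have $\tri\le(d+2)|V|$. Lemma~\ref{le:upper} gives
\begin{equation}\label{eq:no}
\frac{E_m}m\le4(d+2)^2|V|^2\log(3N^2)\le|V|^3 .
\end{equation}

The ratio between~\eqref{eq:yes} and~\eqref{eq:no} is $|V|^{d-5}$. It exceeds $N^{1-\varepsilon}$ for large $|V|$, because $(d+1)(1-\varepsilon)<d-5$. An approximation within $N^{1-\varepsilon}$ would therefore distinguish the two cases. Both bounds are uniform in $m\ge3$, so they also apply to $\limsup_mE_m/m$. \hfill$\square$

\end{document}
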